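\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Tipping-Point Theorem\\ for Intergenerational Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A society that allocates scarce opportunities to maximize long-run
performance may choose to favor its disadvantaged members, because their
success benefits their descendants. Heidari and Kleinberg modeled this
effect and showed that it occurs exactly when the disadvantaged share of
the population exceeds an explicit tipping point. We give a short,
self-contained proof of their theorem. We measure each generation's payoff
by its shortfall from that of a fully advantaged society. A telescoping sum
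then locates the tipping point, and a scaling inequality shows that the
preference above it is strict. The proof needs no continuity, concavity, or
differentiability of the value function.
\end{abstract}

\section{Introduction}

An opportunity such as a university place can pay off twice: once through
the performance of its recipient, and again through the improved
circumstances of the recipient's descendants. The second payoff is a reason
to prefer a disadvantaged candidate to a slightly stronger advantaged one,
even for a planner who cares only about performance. When is this reason
decisive?

\citet{HK21} answer the question in a model with two socioeconomic groups
and infinitely many generations. Their main theorem gives a formula for a
\emph{tipping point} $\phi^*$. If the disadvantaged share is at most
$\phi^*$, a common threshold for both groups is optimal. If it is larger,
every optimal policy sets a strictly lower threshold for the disadvantaged
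group, a form of socioeconomic affirmative action.

Their proof uses first-order conditions for a Bellman equation whose
solution $V$ is not given explicitly above $\phi^*$. To prepare for this,
they reformulate the decision process, verify the hypotheses of a
fixed-point theorem \citep{SL89} and of a differentiability theorem for
non-concave dynamic programs \citep{CP06}, and show that $V$ is monotone.
They then derive a weak inequality between the thresholds, and make it
strict under the hypothesis $V'<0$. We replace this development with direct
comparisons between plans.

\xhdr{Summary of Results}
We prove the theorem for the whole range of parameters. Call the fraction
of the disadvantaged group that receives the opportunity the \emph{rate},
and call the shortfall in payoff from that of a fully advantaged society
the \emph{loss}. The proof rests on two observations.
\begin{enumerate}
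\item The loss of any plan equals the loss of using rate zero forever, plus
one explicit correction for each generation. Below $\phi^*$ no correction
is negative. Above $\phi^*$, either rate zero is infeasible or a small
positive rate gives a negative correction.
\item If the disadvantaged share is multiplied by $c\le 1$, the same
sequence of rates remains feasible and incurs at most $c$ times the loss.
Shrinking the disadvantaged group therefore brings a first-order gain,
which forces the thresholds apart.
\end{enumerate}

\xhdr{Limitations and Interpretations}
The theorem is due to \citeauthor{HK21}; our contribution is the proof.
Like their theorem, it concerns the basic process, in which background
mobility is absent or equally likely in both groups. When a group is empty,
its threshold is a matter of convention. Section~\ref{sec:model} states the
conventions and explains why the theorem needs them.

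\subsection*{Related Work}

\xhdr{Multigenerational Allocation}
\citet{Dur08} raised the question of efficient admissions over many
generations. The only earlier proof of the tipping-point theorem that we
know is the one in \citet{HK21}; see also the extended abstract
\citep{HK22}. \citet{AAKRZ22} study a related model of wealth across
generations, in which the admitting institution is myopic.

\xhdr{Comparison with \citet{HK21}}
We keep several ingredients of the original argument: the payoff from never
selecting disadvantaged agents, the quadratic equation for $\phi^*$, the
common threshold that separates the two optimal ones, and the insight that
leaving equal thresholds has no immediate cost to first order. Everything
we use is derived below. What changes is the control of future payoffs,
which now comes from the two observations above.

\xhdr{Techniques from Dynamic Programming}
The first observation follows the pattern of the monotone case of optimal
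stopping \citep{CR61}, where looking one step ahead suffices. Its
telescoping sum also underlies potential-based reward shaping
\citep{NHR99}. Reusing a plan at a rescaled state is standard for
homogeneous dynamic programs \citep{AS98}. Differentiating a smooth
one-sided bound in place of the value function is an idea of \citet{BS79},
developed further by \citet{CS20}. We invoke no theorem from these works.

\section{The Dynamic Model}\label{sec:model}

\subsection*{Groups, Opportunities, and Payoffs}

Fix $\alpha,\gamma\in(0,1)$ and $\sigma,\tau>0$ with
$\sigma+\tau\le1$.\footnote{For $\alpha\in\{0,1\}$ there is only one
allocation, and the theorem is immediate.} A unit mass of agents consists
of a disadvantaged group $D$ of mass $\phi$ and an advantaged group $A$ of
mass $1-\phi$. (\citeauthor{HK21} write $\phi_0$ for $\phi$.) Ability $a$
is uniform on $[0,1]$ in each group and generation. Given the opportunity,
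an agent succeeds with probability $\sigma a$ in $D$ and $\sigma a+\tau$
in $A$.

In each generation the planner sets thresholds $\theta_0\in[0,\sigma]$ for
$D$ and $\theta_1\in[\tau,\sigma+\tau]$ for $A$. An agent is selected when
their success probability reaches their group's threshold. The selected
mass must equal $\alpha$, which means that
\begin{equation}\label{eq:capacity}
\phi\theta_0+(1-\phi)\theta_1=\sigma(1-\alpha)+(1-\phi)\tau .
\end{equation}
The generation's payoff $R$ is the mass of selected agents who succeed.
Successful members of $D$ join $A$, and offspring inherit their parent's
group. The payoff and the next state are thus
\begin{equation}\label{eq:model}
R=\frac{\phi}{2\sigma}\bigl(\sigma^2-\theta_0^2\bigr)
 +\frac{1-\phi}{2\sigma}\bigl((\sigma+\tau)^2-\theta_1^2\bigr),
\qquad
\phi'=\phi-\frac{\phi}{2\sigma}\bigl(\sigma^2-\theta_0^2\bigr).
\end{equation}
The planner maximizes $\sum_{t\ge0}\gamma^tR(t)$. We write $\Pi_0^*(\phi)$
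and $\Pi_1^*(\phi)$ for the sets of optimal thresholds for $D$ and $A$ at
state $\phi$.

\subsection*{Thresholds That Select No One}

A threshold $\theta_0>\sigma$ selects no one from $D$. Following
\citet[before Lemma~1]{HK21}, we count it as optimal exactly when $\sigma$
is optimal. This is how a single threshold can serve both groups while
selecting only from $A$.

At $\phi=0$ the threshold $\theta_0$ is arbitrary. At $\phi=1$ the
allocation is forced, with $\theta_0=\sigma(1-\alpha)$, and $\theta_1$
applies to an empty group. We set $\theta_1=\sigma+\tau$ there. Some
convention is necessary at this one state: if every
$\theta_1\in[\tau,\sigma+\tau]$ is counted, as in the original text, then
$\theta_0<\theta_1$ holds for all of them if and only if
$\tau>\sigma(1-\alpha)$.

\section{Theoretical Analysis}

\subsection*{The Decision Process in Terms of Losses}

Let $0<\phi<1$. The fractions of $D$ and $A$ that are selected are
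$x=1-\theta_0/\sigma$ and $y=1-(\theta_1-\tau)/\sigma$, and
\eqref{eq:capacity} says that $\phi x+(1-\phi)y=\alpha$. We take the rate
$x\in[0,1]$ as the action. It is \emph{admissible} at $\phi$ if
$0\le y\le1$, that is, if
\begin{equation}\label{eq:admissible}
\phi x\le\alpha\qquad\text{and}\qquad\phi(1-x)\le1-\alpha .
\end{equation}
The admissible rates form an interval that contains $\alpha$ and can only
grow as $\phi$ decreases. This interval contains $0$ exactly when
$\phi\le1-\alpha$.

In these variables, the transition in \eqref{eq:model} is
\[
\phi'=\phi\,g(x),\qquad g(x)=1-\sigma x(1-x/2).
\]
On $[0,1]$ we have $0<g\le1$ and $g'(x)=-\sigma(1-x)=-\theta_0\le0$. The
payoff is
\[
R=\sigma\alpha+\tau(\alpha-\phi x)
  -\frac{\sigma}{2}\bigl(\phi x^2+(1-\phi)y^2\bigr).
\]
Since $y-\alpha=\frac{\phi}{1-\phi}(\alpha-x)$, we have
$\phi x^2+(1-\phi)y^2=\alpha^2+\frac{\phi}{1-\phi}(\alpha-x)^2$. So $R$ is
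the constant $(\sigma+\tau)\alpha-\sigma\alpha^2/2$ minus the loss
\begin{equation}\label{eq:loss}
L(\phi,x)=\phi\left(\tau x+\frac{\sigma(\alpha-x)^2}{2(1-\phi)}\right).
\end{equation}
The gap between the thresholds is $\tau-\sigma(y-x)$, which gives
\begin{equation}\label{eq:gap}
\theta_1-\theta_0=\tau-\frac{\sigma(\alpha-x)}{1-\phi}
=\frac1\phi\,\frac{\partial L}{\partial x}(\phi,x).
\end{equation}

A \emph{plan} from $\phi=\phi(0)$ is a sequence of rates $x(t)$, each
admissible at $\phi(t)$, where $\phi(t+1)=\phi(t)g(x(t))$. Its states all
lie in $(0,\phi]$. Let $W(\phi)$ be the least total loss
$\sum_t\gamma^tL(\phi(t),x(t))$ of a plan from $\phi$.\footnote{The minimum
exists because the plans form a nonempty closed subset of the compact space
$[0,1]^{\mathbb N}$, on which the total loss is a uniformly convergent
series of continuous functions.} Splitting off the first generation shows
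that, for every admissible $x$,
\begin{equation}\label{eq:bellman}
W(\phi)\le L(\phi,x)+\gamma W(\phi g(x)),
\quad\text{with equality exactly when $x$ is optimal at $\phi$.}
\end{equation}

\subsection*{Characterizing the Optimal Thresholds}

\begin{theorem}[\citealp{HK21}]\label{thm:main}
Let
\[
\tilde\phi=1-\frac{\alpha\sigma}{2\tau}
 \left(1+\sqrt{1+\frac{2\tau\gamma}{1-\gamma}}\right),
\qquad
\phi^*=\max\bigl\{0,\min\{1-\alpha,\tilde\phi\}\bigr\}.
\]
\begin{itemize}
\item If $0\le\phi\le\phi^*$, then $\theta_0=\theta_1$ for some
$\theta_0\in\Pi_0^*(\phi)$ and $\theta_1\in\Pi_1^*(\phi)$.
\item If $\phi^*<\phi\le1$, then $\theta_0<\theta_1$ for all
$\theta_0\in\Pi_0^*(\phi)$ and all $\theta_1\in\Pi_1^*(\phi)$.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:tipping} determines when it is optimal to select no one from
$D$. Lemma~\ref{lem:gap} shows that the gap \eqref{eq:gap} is positive at
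every optimal rate. The theorem follows on translating rates back into
thresholds.

\begin{lemma}[Locating the Tipping Point]\label{lem:tipping}
For $0<\phi<1$, the rate $0$ is optimal at $\phi$ if and only if
$\phi\le\phi^*$.
\end{lemma}

\begin{proof}
Define
\[
F(\phi)=\frac{L(\phi,0)}{1-\gamma}
       =\frac{\sigma\alpha^2}{2(1-\gamma)}\cdot\frac{\phi}{1-\phi}.
\]
For $\phi\le1-\alpha$, this is the total loss of using rate $0$ forever.
With $\phi'=\phi g(x)$, we have
\begin{equation}\label{eq:identity}
\begin{split}
L(\phi,x)+\gamma F(\phi')-F(\phi)
 &=\bigl[L(\phi,x)-L(\phi,0)\bigr]-\gamma\bigl[F(\phi)-F(\phi')\bigr]\\
 &=\phi x\,B(\phi,x),
\end{split}
\end{equation}
where, by \eqref{eq:loss} and $\phi-\phi'=\phi\sigma x(1-x/2)$,
\[
B(\phi,x)=\tau-\frac{\sigma(\alpha-x/2)}{1-\phi}
 -\frac{\gamma\sigma^2\alpha^2}{2(1-\gamma)}\cdot
  \frac{1-x/2}{(1-\phi)(1-\phi')}.
\]
Because $0\le x\le1$ and $\phi'\le\phi$, both subtracted terms are largest
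at $x=0$. Hence $B(\phi,x)\ge B(\phi,0)$. Putting
$v=(1-\phi)/(\alpha\sigma)>0$ gives
$v^2B(\phi,0)=\tau v^2-v-\frac{\gamma}{2(1-\gamma)}$. This quadratic has
exactly one positive root, namely $(1-\tilde\phi)/(\alpha\sigma)$, so
\begin{equation}\label{eq:sign}
B(\phi,0)\ge0\iff\phi\le\tilde\phi .
\end{equation}

Suppose that $\phi\le\phi^*$. As $\phi>0$, this means $\phi\le1-\alpha$ and
$\phi\le\tilde\phi$. Along any plan the states stay in $(0,\phi]$, where
$B\ge0$ and $F$ is bounded. Summing \eqref{eq:identity} with weights
$\gamma^t$, the terms in $F$ telescope and we obtain
\begin{equation}\label{eq:telescope}
\sum_{t\ge0}\gamma^tL(\phi(t),x(t))
 =F(\phi)+\sum_{t\ge0}\gamma^t\phi(t)\,x(t)\,B(\phi(t),x(t))
 \ \ge\ F(\phi).
\end{equation}
Using rate $0$ forever attains this bound, so rate $0$ is optimal.

Conversely, suppose that rate $0$ is optimal. Then $\phi\le1-\alpha$, and
equality in \eqref{eq:bellman} gives $W(\phi)=F(\phi)$. For
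$0<x\le\alpha$, using rate $x$ once and rate $0$ thereafter is a plan, by
\eqref{eq:admissible}. Its loss $L(\phi,x)+\gamma F(\phi')$ is at least
$F(\phi)$, so $B(\phi,x)\ge0$ by \eqref{eq:identity}. Letting $x\to0$ and
applying \eqref{eq:sign} gives $\phi\le\tilde\phi$. Thus $\phi\le\phi^*$.
\end{proof}

\begin{lemma}[The Threshold Gap]\label{lem:gap}
Let $x$ be an optimal rate at $\phi\in(0,1)$. Let $\theta_0=\sigma(1-x)$,
and let $\theta_1$ be given by \eqref{eq:capacity}. Then
$\theta_0<\theta_1$.
\end{lemma}

\begin{proof}
We first claim that, for $0<\psi<1$ and $0<c\le1$,
\begin{equation}\label{eq:scaling}
W(c\psi)\le c\,W(\psi).
\end{equation}
Indeed, take an optimal plan from $\psi$ and apply the same rates from
$c\psi$. Every state is multiplied by $c$. The rates remain admissible by
\eqref{eq:admissible}, and each generation's loss is at most $c$ times its
former value by \eqref{eq:loss}. This proves the claim. Also $W(\psi)>0$,
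since the two terms in \eqref{eq:loss} never vanish together.

If $x\ge\alpha$, then \eqref{eq:gap} gives $\theta_1-\theta_0\ge\tau>0$.
So assume that $x<\alpha$, which implies $\theta_0>0$, and put
$\phi'=\phi g(x)$. Every $z\in[x,\alpha]$ is admissible at $\phi$. By
\eqref{eq:bellman}, and by \eqref{eq:scaling} with $\psi=\phi'$ and
$c=g(z)/g(x)\le1$,
\[
W(\phi)\le L(\phi,z)+\gamma\,\frac{g(z)}{g(x)}\,W(\phi'),
\]
with equality at $z=x$. The right side is a polynomial in $z$ that attains
its minimum over $[x,\alpha]$ at $x$. Its derivative at $x$ is therefore
nonnegative. By \eqref{eq:gap} and $g'(x)=-\theta_0$, this says that
\begin{equation}\label{eq:bound}
\theta_1-\theta_0\ \ge\ \gamma\,\theta_0\,\frac{W(\phi')}{\phi'},
\end{equation}
and the right side of \eqref{eq:bound} is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $\phi=0$ we may take $\theta_0=\theta_1$. At $\phi=1$ we have
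$\theta_0=\sigma(1-\alpha)<\sigma+\tau=\theta_1$. Now let $0<\phi<1$.

If $\phi\le\phi^*$, then rate $0$ is optimal by Lemma~\ref{lem:tipping},
and the corresponding $\theta_1$ exceeds $\sigma$ by Lemma~\ref{lem:gap}.
Applied to $D$, this same threshold selects no one. It therefore lies in
both $\Pi_0^*(\phi)$ and $\Pi_1^*(\phi)$.

If $\phi>\phi^*$, then every optimal rate $x$ is positive by
Lemma~\ref{lem:tipping}, so $\sigma(1-x)$ is the only threshold for $D$
that implements it. By Lemma~\ref{lem:gap}, every optimal pair has
$\theta_0<\theta_1$. The weighted average in \eqref{eq:capacity} lies
strictly between them:
\[
\theta_0<\sigma(1-\alpha)+(1-\phi)\tau<\theta_1 .
\]
The middle term is the same for all optimal pairs. Hence every element of
$\Pi_0^*(\phi)$ is smaller than every element of $\Pi_1^*(\phi)$.
\end{proof}

\xhdr{Insights from the Proof}
The argument yields two further facts. First, $B(\phi,x)>B(\phi,0)$ for
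$x>0$. So \eqref{eq:telescope} shows that, for $0<\phi\le\phi^*$, using
rate $0$ forever is the only optimal plan. Second, let
\[
m=\min_{0\le x\le1}\Bigl\{\tau x+\frac{\sigma}{2}(\alpha-x)^2\Bigr\},
\qquad\text{so that}\quad 0<m\le\tau\alpha .
\]
The loss in the first generation alone gives $W(\psi)\ge m\psi$. The two
cases in the proof of Lemma~\ref{lem:gap} then show that every optimal pair
at a state $\phi^*<\phi<1$ satisfies
$\theta_1-\theta_0\ge\gamma\sigma(1-\alpha)m$. The gap is thus bounded away
from zero uniformly in the state. In particular it persists as $\phi\to1$,
which agrees with the strict inequality that our convention gives at
$\phi=1$.

\section{Discussion and Future Directions}

The proof isolates the features of the model that produce the tipping
point. The disadvantaged group never grows, so once no one-step deviation
from rate zero is profitable, none becomes profitable later. At a fixed
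rate the transition is linear in the size of that group, and a smaller
group has at least as many admissible rates and no greater loss per member.
This gives the scaling inequality, and with it strict affirmative action.

If background mobility is stronger downward than upward, the disadvantaged
group can grow and the transition is no longer linear. In that regime
\citet{HK21} find numerically that the optimal threshold can be
non-monotone and can drop sharply. Our argument does not cover it, and a
proof of that behavior would be a natural next step.

\end{document}
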